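\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Mode Thresholds for Sensorless Particle Rearrangement in One-Dimensional Standing Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particles in an acoustic channel can be moved without sensing by playing one resonance mode at a time and waiting for them to settle. This paper determines how many modes this requires in the ideal one-dimensional model, for particles that occupy distinct nodes in a fixed order in one half of the channel. For $k\ge4$, the first $N$ modes allow every rearrangement on the nodes of mode $k$ exactly when $N\ge4\lfloor k/2\rfloor-3$. Mutual reachability of all $n$-particle equilibria of all available modes depends on the parity of $N$. For even $N\ge2n+2$, it holds exactly when $N>2^{n+1}$. For odd $N$, it holds once $N\ge(1+o(1))n^2\log^2n$, which is optimal up to a factor of $\log n$. Adding a mode can therefore destroy strong connectivity of the graph of equilibria.
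\end{abstract}
{\keywords Acoustic manipulation, Controllability graph, Open-loop control}

\section{Introduction}

Acoustic standing waves move cells and beads inside microfluidic devices without contact. When several resonance modes are available, individual particles can be steered along different paths \cite{zhou,shaglwf}. The controllers in these experiments observe the particles and adjust the actuation accordingly. A simpler protocol is to play a fixed list of modes, each for long enough that the particles settle at its nodes. It needs no camera, no precise timing and no calibration of the particles.

Wu, Perticarari and Baasch \cite{wu} described this protocol by a directed graph on the stable equilibria of the first $N$ modes. For two particles they computed its strongly connected components (SCCs) at $N=6,8,9,12$. They found that nine modes connect all ordered equilibria in one half of the channel, and they obtained a density theorem as $N\to\infty$. Their subsequent study \cite{perticarari} treats many particles numerically, but it concerns feedback and local controllability, for which more than $n$ modes are necessary for $n$ particles. Earlier analyses of frequency sweeping \cite{moller} and of switching between two modes \cite{glynne} move particles collectively. The general idea of sensorless manipulation by a sequence of force fields is due to work in robotics \cite{bohringer}. Rearrangement by a global signal is also possible when obstacles can be designed \cite{becker}. In the channel there are no obstacles, and only the period of the field can be changed.

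This raises the question of where the number nine comes from, and what replaces it for $n$ particles. We are not aware of an earlier answer for any $n\ge3$. It turns out that nine is the value at $n=2$ of two different sharp thresholds, $4n+1$ and $2^{n+1}+1$.

All results concern the ideal model, switching between settled states, and ordered particles at distinct nodes of one half of the channel. The contributions are as follows.
\begin{itemize}
\item One octave suffices to rearrange any number of particles on the nodes of mode $k\ge4$. The exact requirement is $N\ge4\lfloor k/2\rfloor-3$, and $O(k^2)$ switches are enough (Theorem~\ref{thm:octave}). For $n$ particles on $n+1$ nodes, the requirement is $N\ge4n+1$.
\item The whole graph is strongly connected for every $N>2^{n+1}$, and for no even $N$ with $2n+2\le N\le2^{n+1}$ (Theorem~\ref{thm:even}). For odd $N$, the threshold lies between the orders $n^2\log n\log\log n$ and $n^2\log^2n$ (Theorem~\ref{thm:odd}).
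\item One SCC contains all but a fraction $O(n/N)$ of the equilibria of mode $N$ (Theorem~\ref{thm:typical}).
\end{itemize}

{\it Notations:} We write ${\rm I}_n=\{1,\dots,n\}$, and $]a,b[$ for an open interval. The exponent of $2$ in a positive integer $j$ is $v_2(j)$. Logarithms are natural unless a base is shown, and all constants in $O(\cdot)$ are absolute.

\section{Modeling and Problem Formulation}

\subsection{Nodes and wells}

We use the model of \cite{wu}, in which inertia and particle interactions are neglected:
\begin{equation}\label{eq:sys}
\dot x_i=A_i\,u\sin(2\pi ux_i),\qquad i\in{\rm I}_n,\quad u\in{\rm I}_N .
\end{equation}
Here $x_i\in[0,1]$. The constants $A_i>0$ may be equal or different, and they may depend on the mode $u$.

The {\it nodes} of mode $k$ are the stable points $(2i-1)/(2k)$, $i\in{\rm I}_k$. The $i$th node attracts the $i$th {\it well} $](i-1)/k,\,i/k[$. The nodes of mode $k$ are symmetric about $1/2$, and they are also nodes of every odd multiple of $k$.

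\subsection{The controllability graph}

The vertices of the graph $G_N$ of \cite{wu} are the points of $[0,1]^n$ whose coordinates are all nodes of one mode $k\le N$. Mode $l\le N$ {\it sends} $p$ to $q$ if each $p_i$ lies in a well of mode $l$ with node $q_i$. In that case $(p,q)$ is an edge.

Along an edge, the weak order of the coordinates is preserved, equal coordinates stay equal, and no particle crosses or leaves $1/2$. We therefore study the subgraph $\Gamma_{N,n}$ induced on the region
\[
0<x_1<x_2<\dots<x_n<1/2 .
\]
A path of $G_N$ between two vertices of $\Gamma_{N,n}$ stays in $\Gamma_{N,n}$.

A vertex of $\Gamma_{N,n}$ is written $(k,S)$, where the {\it pattern} $S\subseteq{\rm I}_{\lfloor k/2\rfloor}$ lists the $n$ occupied wells of mode $k$. A vertex may have more than one such description. The {\it length} of $S$ is $\max S$. A {\it hole} is a positive integer $t<\max S$ that is not in $S$. To {\it close} the hole $t$ is to decrease by one every element of $S$ above $t$. The pattern without holes is ${\rm I}_n$.

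\begin{remark}
In \cite{wu}, further edges leaving the diagonal are obtained from timed switches when the $A_i$ differ. These edges are not part of $G_N$ here. Our positive results survive their addition. Our negative results apply only to switching between settled states.
\end{remark}

Although edges are defined by limits, every path can be followed with finite waiting times.

\begin{lemma}\label{lem:dwell}
Suppose that $A_i\ge A>0$ for all particles and modes, and let $\delta=1/(4N^2)$. Let mode $l$ send the vertex $p$ to $q$. If $|x_i(0)-p_i|\le\delta$, then under mode $l$ we have $|x_i(t)-q_i|\le\delta$ for all $t\ge\log(2N^2)/(\pi Al^2)$.
\end{lemma}

\begin{proof}
The node $p_i$ is at distance at least $1/(2N^2)=2\delta$ from the ends of its well of mode $l$. Hence $y=\pi l(x_i-q_i)$ satisfies $|\tan y(0)|\le\cot(\pi l\delta)\le1/(\pi l\delta)$. By \eqref{eq:sys}, $\tan y(t)=e^{-2\pi A_il^2t}\tan y(0)$. For the stated times, this gives $|y|\le|\tan y|\le\pi l\delta$.
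\end{proof}

\section{Controllability on the Nodes of One Mode}

\subsection{Reversible switches}

Two vertices $(k,S)$ and $(l,S')$ are {\it linked} if mode $l$ sends the first to the second and mode $k$ sends the second to the first. A {\it chain} is a sequence of links. Since the particles move independently, a chain remains a chain when some particles are removed.

A well {\it blocks} $m$ if its closure contains a node of mode $m$. An integer $m$ with $1\le m<l$ is {\it free} for $(l,S)$ if no occupied well blocks it. The next lemma is a finite form of the classical complementarity of Beatty sequences \cite{fraenkel}. It shows that a switch is governed by the nodes of the difference of the two modes.

\begin{lemma}\label{lem:link}
Let $(l,S)$ be a vertex and $l=k+m$ with $k,m\ge1$. Mode $l$ sends some vertex of mode $k$ to $(l,S)$ if and only if $m$ is free for $(l,S)$. That vertex is then
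\[
(k,\{i-d_i:i\in S\}),
\]
where $d_i$ is the number of nodes of mode $m$ below $i/l$, and it is linked to $(l,S)$.
\end{lemma}

\begin{proof}
Node $j$ of mode $k$ lies in well $i$ of mode $l$ if and only if $k(i-1)/l<j-1/2<ki/l$. With $k=l-m$ and $d=i-j$, this becomes
\[
\frac{2d-1}{2m}<\frac{i-1}{l},\qquad \frac il<\frac{2d+1}{2m}.
\]
Such an integer $d$ exists exactly when well $i$ does not block $m$, and then $d=d_i$. The resulting nodes of mode $k$ are distinct and lie below $1/2$, because the occupied wells do. Each is within $1/(2l)<1/(2k)$ of the corresponding node of mode $l$. So mode $k$ sends $(l,S)$ back.
\end{proof}

The $j$th node of mode $m$ lies in well
\begin{equation}\label{eq:pos}
\left\lceil(2j-1)\,l/(2m)\right\rceil
\end{equation}
of mode $l$ whenever the quotient is not an integer. If all the wells \eqref{eq:pos} are of this kind and are empty, the link closes those of them that are holes.

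Taking $m=1$ shows that $(l,S)$ and $(l-1,S)$ are linked whenever $l>2\max S$. Thus any two vertices with the same pattern are joined by a chain of at most $N$ links. We call this chain a {\it sweep}; it is a discrete counterpart of the sweeping in \cite{moller}. We write $S\sim_NS'$ if vertices with these patterns are joined by a chain with modes at most $N$. By sweeping, the modes at the two ends do not matter.

\begin{lemma}\label{lem:single}
Let $t$ be a hole in a pattern of length $L$. It can be closed, with no other change, by one link starting from mode $l$ in either of the following cases:
\begin{itemize}
\item[(a)] $L\le2t-1$ and $l=\max(4t-3,\,2L)$;
\item[(b)] $L\le3t-1$ and $l=\max(6t-5,\,2L+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $m=2$ in (a) and $m=3$ in (b). In both cases $t-1<l/(2m)<t$, so the first node of mode $m$ is in well $t$. The second node, $3/4$ or $1/2$ respectively, exceeds $L/l$. Apply Lemma~\ref{lem:link}.
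\end{proof}

\subsection{Closing an arbitrary hole}

For $1\le t\le n$, let
\[
H_{t,n}={\rm I}_{n+1}\setminus\{t\}.
\]
A chain from $H_{t,n}$ to ${\rm I}_n$ also closes the hole $t$ in every subset of $H_{t,n}$ that has this hole, since it preserves the order of the particles. It is therefore enough to treat these patterns.

The difficulty is that a switch acting near the wall also acts at many other places. We handle this by running a solution for half as many particles together with its mirror image.

\begin{lemma}\label{lem:double}
For $5\le t\le n$, there is a chain of $O(n)$ links from $H_{t,n}$ to ${\rm I}_n$ with modes at most
\begin{equation}\label{eq:bound}
\max(4t-3,\;4n-2t+3).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and use induction on $n$. If $n\le2t-2$, apply Lemma~\ref{lem:single}(a). If $2t-1\le n\le3t-2$, apply Lemma~\ref{lem:single}(b), noting that $6t-5\le4n-2t+3$. In both cases the bound \eqref{eq:bound} holds, because also $2n+3\le4n-2t+3$.

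Let $n\ge3t-1$ and $r=\lceil n/2\rceil$. Then $t\le r<n$ and $4r-2t+3>4t-3$. By induction, a chain joins $(2r,{\rm I}_r)$ to $(2r+2,H_{t,r})$ with modes at most $4r-2t+3$.

The maps $x\mapsto x/2$ and $x\mapsto(1-x)/2$ carry nodes and wells of each mode $k$ to nodes and wells of mode $2k$. Replace every particle by its two images, and double every mode. This gives a chain from $(4r,{\rm I}_{2r})$ to
\[
(4r+4,\;{\rm I}_{2r+2}\setminus\{t,s\}),\qquad s=2r+3-t .
\]
Its modes are at most $8r-4t+6\le4n-4t+10$.

Since $r\ge t$, the length $2r+2$ is at most $2s-2$. Lemma~\ref{lem:single}(a) therefore closes the hole $s$ from mode
\[
4s-3=8r-4t+9\le4n-4t+13 .
\]
As $t\ge5$, all these modes are at most $4n-2t+3$. We have joined ${\rm I}_{2r}$ to $H_{t,2r}$. If $n$ is odd, remove the last particle.

Each stage of the induction halves $n$, up to rounding, and adds $O(n)$ links including sweeps. The total is $O(n)$.
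\end{proof}

The term $-2t$ in \eqref{eq:bound} leaves some room, which we use for the holes closest to the wall.

\begin{lemma}\label{lem:all}
For $1\le t\le n$, we have $H_{t,n}\sim_{4n+1}{\rm I}_n$. The chain has $O(n)$ links if $t\ge5$ and $O(n^2)$ links otherwise.
\end{lemma}

\begin{proof}
The case $t\ge5$ follows from Lemma~\ref{lem:double}.

{\it Case $t\in\{2,3,4\}$.} We first create the hole $t$ together with some unwanted ones. Put
\[
m=\lfloor(2n+1)/t\rfloor\ge2,\qquad l=2tm-1\le4n+1 .
\]
The wells \eqref{eq:pos} are $t,3t,5t,\dots$, and $l$ is odd, so no quotient is an integer. Let $S$ consist of the first $n$ positive integers that are not odd multiples of $t$. Since $tm\ge2n+2-t$, we have
\[
l-m=tm+(t-1)m-1\ge2n+t-1\ge2n+1 .
\]
So ${\rm I}_{tm-1}$ contains $tm-1-\lfloor m/2\rfloor\ge(l-m-1)/2\ge n$ such integers, and $(l,S)$ is a vertex. Lemma~\ref{lem:link} gives $S\sim_{4n+1}{\rm I}_n$.

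The first hole of $S$ is $t$, and its holes are at least $4$ apart. Call the other holes {\it surplus}. Closing a surplus hole preserves both properties, so it suffices to show that one can always be closed.

Put $K=n+1$. Suppose that $a$ surplus holes lie at positions at most $K$ and $b$ lie above $K$, with $a+b\ge1$. The length is $L=K+a+b$. If $b\ge1$, then $b$ holes at least $4$ apart lie among the $a+b-1$ positions strictly between $K$ and $L$. This gives $a+b-1\ge4b-3$, so $a\ge3b-2\ge b$. In all cases, $a\ge b$ and $a\ge1$.

Let $s$ be the last surplus hole with $s\le K$. Then $s\ge4a+1\ge5$, and
\[
L-K\le2a\le(s-1)/2 .
\]
Lemma~\ref{lem:double}, applied to $H_{s,L-1}$, closes the hole $s$ with modes at most
\[
\max(4s-3,\;4L-2s-1)\le4K-3=4n+1 .
\]
After at most $n$ such operations, each of $O(n)$ links, we reach $H_{t,n}$.

{\it Case $t=1$.} Let $B_r$ consist of the first $n$ positive integers that are not congruent to $1$ modulo $r+1$. Its length is $n+\lceil n/r\rceil$, and $B_r=H_{1,n}$ for $r\ge n$.

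For $l=4n+1$ and $m=2n+1$, the wells \eqref{eq:pos} are the odd ones. Hence $B_1=\{2,4,\dots,2n\}\sim_{4n+1}{\rm I}_n$.

For $r<n$, put $m=\lceil n/r\rceil\ge2$ and $l=2m(r+1)+1$. Then $l>2(n+m)$, so $B_r$ fits in the left half of mode $l$. Moreover $l\le4n+1$, because
\[
2n\ge2(m-1)r+2=m(r+1)+(m-2)(r-1).
\]
The wells \eqref{eq:pos} are $(2j-1)(r+1)+1$. The link closes every second hole of $B_r$ and yields $B_{2r}$. After $\lceil\log_2n\rceil$ repetitions, separated by sweeps, we reach $H_{1,n}$.
\end{proof}

\subsection{One octave is enough}

\begin{theorem}\label{thm:octave}
Let $4\le k\le N$ and $K=\lfloor k/2\rfloor$.
\begin{itemize}
\item[(i)] If $N\ge4K-3$, then for every $n\le K$, any two vertices of mode $k$ in $\Gamma_{N,n}$ are joined by a chain of $O(k^2)$ links. All its modes lie between $2K-2$ and $4K-3$.
\item[(ii)] If $N<4K-3$ and $n=K-1$, there is no path from $(k,{\rm I}_n)$ to $(k,H_{1,n})$.
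\end{itemize}
\end{theorem}

\begin{proof}
(i) It suffices to join every $(k,S)$ to $(k,{\rm I}_n)$. Close the holes of $S$ from right to left. For the hole $t$, use the chain that Lemma~\ref{lem:all} provides for $H_{t,K-1}$. That chain carries $K-1$ particles, so its modes are at least $2K-2$, and they are at most $4K-3$. Each value of $t$ is used at most once. The total number of links, including sweeps, is therefore $O(K^2)$.

(ii) Here $N\le4n$. Suppose that a vertex has $x_1\le1/(4n)$ and that mode $l$ sends it to a vertex of $\Gamma_{N,n}$. Then $l\ge2n$, since the image has $n$ distinct nodes below $1/2$. Also $x_1\le1/l$, so the first particle moves to $1/(2l)\le1/(4n)$. Thus the inequality $x_1\le1/(4n)$ persists along paths. It holds at $(k,{\rm I}_n)$. It fails at $(k,H_{1,n})$, where $x_1=3/(2k)$ and $k\le4n$.
\end{proof}

For example, the modes $9,7,6$, played in this order, move two particles from $(\frac18,\frac38)$ to $(\frac14,\frac5{12})$. The invariant in (ii) shows that eight modes cannot do this.

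\begin{remark}
Take $N=4K-3$ in Lemma~\ref{lem:dwell}. Each of the $O(k^2)$ switches in (i) needs a waiting time of only $O(\log k)/(Ak^2)$. In the model \eqref{eq:sys}, every such rearrangement is therefore completed to accuracy $\delta$ in total time $O(\log k)/A$. The schedule depends on the particles only through the lower bound $A$.
\end{remark}

\section{Controllability of the Whole Graph}

Theorem~\ref{thm:octave} covers patterns of length up to about $N/4$, whereas the graph contains patterns of length up to $N/2$. We reduce the latter to the former using the following criterion.

\begin{lemma}\label{lem:reduce}
Let $K\ge2$ and $N\ge4K-3$. Suppose that for every $n$-element pattern $S$ of length $L$ with $K<L\le N/2$, there is a mode $l$ with $2L\le l\le N$ and $l<4L$ such that some $m\ge2$ is free for $(l,S)$. Then $\Gamma_{N,n}$ is strongly connected.
\end{lemma}

\begin{proof}
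The first node of mode $m$ is at most $1/4<L/l$, so the link in Lemma~\ref{lem:link} shortens the pattern. Repeat until the length is at most $K$, and apply Theorem~\ref{thm:octave} with $k=2K$.
\end{proof}

\subsection{An even number of modes}

When $l$ is even, the well $l/2$ touches the center and blocks every odd $m$ at once. Only the powers of two remain to be blocked, and this leads to an exponential threshold.

\begin{theorem}\label{thm:even}
Let $n\ge1$.
\begin{itemize}
\item[(i)] $\Gamma_{N,n}$ is strongly connected for every $N>2^{n+1}$.
\item[(ii)] If $N$ is even and $2n+2\le N\le2^{n+1}$, then $\Gamma_{N,n}$ is not strongly connected. It has a vertex that cannot be reached from any other vertex.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $N_0=2^{n+1}+1$ and $K=2^{n-1}+1$, so that $N_0=4K-3$. We verify the hypothesis of Lemma~\ref{lem:reduce}. The nodes of mode $2^e$, for $e\in{\rm I}_n$, are the points $j/2^{n+1}$ in $]0,1[$ with $v_2(j)=n-e$.

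First let $L>2^n$ and take $l=2L$. Each closed well contains at most one multiple of $2^{-n-1}$, and for well $L$ that multiple is $1/2$. The other $n-1$ occupied wells block at most $n-1$ of the numbers $2,4,\dots,2^n$. So one of these is free.

Now let $K<L\le2^n$, which forces $n\ge2$. Every mode $l\le N_0$ satisfies $l<4L$. At mode $N_0$, the closed well $i\le2^n$ contains $j/2^{n+1}$ only for $j=i-1$. We are done unless all of $2,4,\dots,2^n$ are blocked, in which case
\begin{equation}\label{eq:val}
\{v_2(i-1):i\in S\}=\{0,1,\dots,n-1\}.
\end{equation}
Assume \eqref{eq:val}. Then $S$ has exactly one even element, and exactly one element congruent to $3$ modulo $4$.

Suppose that $L<2^n$, which forces $n\ge3$. At mode $2^{n+1}-1$, the closed well $i\le L$ contains $j/2^{n+1}$ with $j\ge1$ only for $j=i$. If all of $2,4,\dots,2^n$ were blocked at this mode too, then $S$ would have exactly one odd element. That would give $n=2$, a contradiction.

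It remains to treat $L=2^n$, which is then the only even element of $S$. At mode $N_0$, the only well in the left half that blocks $3$ is $a=\lceil N_0/6\rceil$. The only ones that block $5$ are $b=\lceil N_0/10\rceil$ and $c=\lceil3N_0/10\rceil$.
\begin{itemize}
\item If $n$ is even, then $a=(2^n+2)/3$ is even and less than $2^n$. So $3$ is free.
\item If $n\equiv3\pmod4$, then $b=(2^n+2)/5$ and $c=(3\cdot2^n+6)/5$ are even and less than $2^n$. So $5$ is free.
\item If $n\equiv1\pmod4$, then $n\ge5$, and $c=(3\cdot2^n+4)/5$ is even and less than $2^n$. The numbers $a=(2^n+1)/3$ and $b=(2^n+3)/5$ are distinct and congruent to $3$ modulo $4$, so at most one is in $S$. Thus $3$ or $5$ is free.
\end{itemize}

(ii) At mode $N$, occupy the well $N/2$. For each $e\in{\rm I}_{n-1}$, occupy a well whose closure contains $2^{-e-1}$. If fewer than $n$ wells are now occupied, add any others from the left half. Call the resulting pattern $S$.

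The well $N/2$ blocks every odd $m$. It also blocks $2^n$, since its closure contains $1/2-2^{-n-1}$. Every even $m<N$ is an odd multiple of $2^e$ for some $e\in{\rm I}_n$, and so is blocked. Hence no $m$ is free.

The last coordinate of $(N,S)$ is $(N-1)/(2N)$, a fraction in lowest terms. So every edge into this vertex is produced by mode $N$. By Lemma~\ref{lem:link}, no such edge starts at a lower mode, and an edge starting at mode $N$ is a loop. The graph has other vertices because $n<N/2$.
\end{proof}

For $n=1,2,3,4,\dots$, the least number of modes from which strong connectivity always holds is thus $5,9,17,33,\dots$. In particular, the connectivity computed in \cite{wu} at $N=9$ holds for every $N\ge9$.

\subsection{An odd number of modes}

When $N$ is odd, no well in the left half touches the center, and each odd prime must be blocked elsewhere. Let $p_1=3,\ p_2=5,\dots$ be the odd primes. We use three standard facts \cite{hardy}: the prime number theorem, the bound $\prod_{p\le z}p\le4^z$, and Mertens' estimate $\prod_{p\le z}(1-1/p)=O(1/\log z)$.

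\begin{theorem}\label{thm:odd}
Let $N$ be odd.
\begin{itemize}
\item[(i)] $\Gamma_{N,n}$ is strongly connected if $N>p_np_{n+1}$. This bound is $(1+o(1))n^2\log^2n$ as $n\to\infty$.
\item[(ii)] There is an absolute constant $c>0$ such that, for all sufficiently large $n$, $\Gamma_{N,n}$ is not strongly connected if
\[
2n+3\le N\le c\,n^2\log n\log\log n .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:reduce} with $K=\lfloor(N+3)/4\rfloor$ and $l=N$. If $L>K$, then $N<4L$. The nodes of an odd prime $p$ are the points $1/2+j/p$ with $|j|<p/2$. Apart from $1/2$, nodes of two different primes among $p_1,\dots,p_{n+1}$ are at distance at least $1/(p_np_{n+1})>1/N$. The closure of an occupied well does not contain $1/2$, so the well blocks at most one of these $n+1$ primes. One of them is free.

(ii) We construct a pattern $S$ of length $M=(N-1)/2$ such that no $m$ is free for $(N-1,S)$ and no $m\ge2$ is free for $(N,S)$.

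Put $M$ in $S$. At mode $N-1$, this blocks every odd $m$. At each of the modes $N-1$ and $N$, add a well whose closure contains $2^{-e-1}$, for every $e\ge1$ with $2^e<N$. This blocks every even $m<N$ at both modes.

It remains to block every odd prime $p<N$ at mode $N$, since this blocks its odd multiples too. A node of $p$ other than $1/2$ lies outside the closed central well of mode $N$. By symmetry, we may use such a node in either half of the channel and reflect its well into the left half. Set
\[
Y=\sqrt{\frac{N\log N}{\log\log N}},\qquad Q=\prod_{p\le(\log N)/4}p\le N^{0.35}.
\]
Use one well for each odd prime $p\le Y$.

For $Y<p<N$, choose $j\in{\rm I}_{p-1}$ with $jQ\equiv1\pmod p$, and write $jQ=bp+1$. Then $0\le b<Q$, $b$ is coprime to $Q$, and
\[
\frac jp=\frac bQ+\frac1{pQ}.
\]
So the node $1/2+j/p$, taken modulo $1$, lies in one of $\varphi(Q)$ fixed arcs of length $1/(QY)$, where $\varphi$ is Euler's function. Each arc meets at most $N/(QY)+2$ closed wells. With $\pi(Y)$ the number of primes up to $Y$, the total number of wells used is at most
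\begin{multline*}
1+2\log_2N+\pi(Y)+\frac{\varphi(Q)}{Q}\frac NY+2Q\\
=O\left(\sqrt{\frac{N}{\log N\log\log N}}\right).
\end{multline*}
If $c$ is small enough and $n$ is large, this is at most $n$. Enlarge $S$ within ${\rm I}_M$ to exactly $n$ elements.

The last coordinates of $(N,S)$ and $(N-1,S)$ are $(N-2)/(2N)$ and $(N-2)/(2N-2)$, both in lowest terms. Edges into these vertices are therefore produced by modes $N$ and $N-1$, respectively. By Lemma~\ref{lem:link}, the only such edge from a lower mode is the one from $(N-1,S)$ to $(N,S)$. Mode $N-1$ preserves the pattern of every vertex of mode $N$, so the only such edge from a higher mode is the reverse one. No edge enters this pair from outside. Since $n<M$, the graph has other vertices.
\end{proof}

\begin{remark}
Strong connectivity is not monotone in $N$, because a new mode brings new vertices as well as new edges. For ten particles, $p_{10}p_{11}=1147$ and $2^{11}=2048$. Thus, for $1148\le N\le2048$, the graph $\Gamma_{N,10}$ is strongly connected exactly when $N$ is odd.
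\end{remark}

\subsection{Typical equilibria}

The vertices constructed above are exceptional as soon as there are many more modes than particles.

\begin{theorem}\label{thm:typical}
Let $1\le n\le M=\lfloor N/2\rfloor$. At most a fraction $33n/M$ of the vertices of mode $N$ in $\Gamma_{N,n}$ lie outside the SCC of $(N,{\rm I}_n)$.
\end{theorem}

\begin{proof}
We may assume that $\rho=n/M<1/33$. Let $K=\lfloor(N+3)/4\rfloor$, so that $M\le2K$. Choose $S$ uniformly among the $n$-element subsets of ${\rm I}_M$. With probability $1-\rho$ we have $M\notin S$, and then the length is at most $2K-1$.

Starting from such a pattern, close holes one at a time until the length is at most $K$. After $d$ closures, choose the next hole in
\[
J_d=\{K-\lfloor d/2\rfloor,\dots,K\}.
\]
The length is then at most $2K-1-d$, so Lemma~\ref{lem:single}(a) applies, with a mode at most $N$. If the procedure finishes, Theorem~\ref{thm:octave} joins the pattern to ${\rm I}_n$.

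If it stops early at stage $d$, then all $h=\lfloor d/2\rfloor+1$ wells of $J_d$ are occupied. The sets $J_d$ increase with $d$, so these $h$ particles started in $\{K-\lfloor d/2\rfloor,\dots,K+d\}$, a set of at most $3h$ wells. For a given $d$, this has probability at most $2^{3h}\rho^h$. Each $h$ corresponds to two values of $d$. The total probability of failure is at most
\[
\rho+2\sum_{h\ge1}(8\rho)^h\le33\rho .
\]
\end{proof}

\section{Conclusion}

This paper studied switching between settled states for ordered particles in one half of an ideal one-dimensional channel. Every rearrangement on the nodes of mode $k\ge4$ is possible within one octave, and the exact number of modes needed is $4\lfloor k/2\rfloor-3$. For the whole graph, the threshold is exactly $2^{n+1}+1$ if even mode counts are included, while $(1+o(1))n^2\log^2n$ modes suffice if the count is odd. The odd threshold is determined here only up to a factor of $\log n/\log\log n$. Closing this gap, and allowing for errors in the node positions of a real device, remain open.

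\end{document}
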